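# ℓ₁ Penalized Gaussian Likelihoods: Heavy Tails and the Limits of Risk Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far the resolvability bound for ℓ₁ penalized likelihood extends to Gaussian graphical models when the data are not Gaussian. There are $n$ observations of $p\ge n$ centered variables with unit variances, $\log p$ is at most a small multiple of $n$, and every entry of the precision matrix is penalized. An example shows that the bound in Bhattacharyya loss can fail by an unbounded factor. If the penalty is weighted by sample standard deviations, floored at a constant, the bound holds with leading constant $1+\epsilon$ and multiplier of order $\epsilon^{-1}\sqrt{\log p/n}$, under no further assumption.

For excess Kullback-Leibler loss and $q>2$ bounded moments, we find the exact order of the worst-case risk per unit ℓ₁ norm of the precision matrix, under the best tuning. With $p=n^\gamma$, both penalties attain the Gaussian rate if and only if $q\ge\gamma+2+\sqrt{\gamma^2+4}$. With four moments and $\gamma\ge4/3$, the rate of the weighted penalty is $n^{-1/3}$.

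## 1 Introduction

Resolvability bounds, which go back to [3], control the risk of a penalized likelihood estimator by the best sum of approximation error and penalty. Much of their appeal is that the true distribution may be arbitrary. Luo [10, Chapter 1] develops such a bound for ℓ₁ penalized log-density estimation over a dictionary of bounded functions. The loss is the Bhattacharyya divergence, chosen because it needs no conditions on the densities.

Chapter 4 of [10] turns to Gaussian graphical models, where the dictionary consists of the unbounded products $x_ix_j$. It treats computation, and leaves the corresponding risk bound for further research. We ask whether that bound keeps its freedom from assumptions, and what it costs to strengthen the loss to Kullback-Leibler divergence.

For Gaussian data much is known. Chatterjee and Barron [5] obtain the Bhattacharyya bound with a multiplier of order $\sqrt{\log p/n}$, under a margin of positive definiteness. Zhuang and Lederer [16] obtain the same rate in Kullback-Leibler loss. For polynomial tails, analyses based on the sample covariance matrix ask that each of its entries be accurate. This is the route of Ravikumar et al. [13], who study matrix norms, and of Cai, Liu and Luo [4], who study a related estimator and reach the Gaussian rate for $p=n^\gamma$ with more than $4\gamma+4$ moments. Alternatively, one may replace the sample covariance by a robust estimate [2], giving up the likelihood.

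Entrywise accuracy turns out to be more than the likelihood needs. A precision matrix is positive definite, so it suffices to bound the sample covariance from below. One-sided arguments of this kind were used for regression designs by Oliveira [12] and by Lecué and Mendelson [9]. The latter also show that columns with isolated spikes can defeat ℓ₁ minimization, and our examples adapt that idea. The contributions here are matching upper and lower rates for the graphical criterion, and a Bhattacharyya bound that needs only variances.

Section 2 fixes the model and Section 3 states the results. Proofs are in Section 4, followed by a summary and two auxiliary lemmas.

## 2 Model

Let $X_1,\dots,X_n$ be i.i.d. from a distribution $P$ on $\mathbb R^p$, and let $x$ denote a generic draw. Throughout, $P$ has mean zero and a nonsingular covariance matrix $\Sigma$ with unit diagonal. Put
$$S=\frac1n\sum_tX_tX_t^T,\qquad F_\Gamma(M)=\operatorname{tr}[M\Gamma]-\log\det M,\qquad L=\log p .$$
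For $\rho>0$, the estimator $\hat M=\hat M_\rho$ minimizes
$$F_S(M)+\rho\|M\|_{1,s},\qquad \|M\|_{1,s}=\sum_{i,j}s_is_j|M_{ij}|,$$
over positive definite $M$. We consider two choices of weights.

- The **plain** estimator has $s_j=1$, and we write its norm as $\|M\|_1$. This is criterion (4.2.1) of [10], the graphical lasso.
- The **standardized** estimator has $s_j^2=\max(S_{jj},1/2)$. When every $S_{jj}\ge1/2$, it amounts to applying the criterion to the sample correlation matrix and rescaling, in the spirit of [14].

The minimizer exists and is unique. With $\hat W=\hat M^{-1}$, it is characterized by
$$|\hat W_{ij}-S_{ij}|\le\rho s_is_j,\qquad \hat W_{ij}-S_{ij}=\rho s_is_j\operatorname{sgn}\hat M_{ij}\ \text{ whenever }\hat M_{ij}\ne0. \tag{2.1}$$
Multiplying by $\hat M_{ij}$ and summing gives
$$\operatorname{tr}[\hat MS]+\rho\|\hat M\|_{1,s}=p. \tag{2.2}$$

Write $Q_M=N(0,M^{-1})$. Let $D$ be the Kullback-Leibler divergence and $d(P,Q)=-2\log\int\sqrt{dP\,dQ}$ the Bhattacharyya divergence. The index of resolvability is
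$$R_\rho(P)=\inf_M\{D(P\|Q_M)+\rho\|M\|_1\}.$$
The direct analogue of Theorem 1.3.2 of [10] would give $\mathbb E\,d(P,Q_{\hat M})\le R_\rho(P)$ for $\rho$ of order $\sqrt{L/n}$.

The excess Kullback-Leibler loss is
$$\mathcal E(M)=\tfrac12\left[F_\Sigma(M)-F_\Sigma(\Sigma^{-1})\right]=D(N(0,\Sigma)\,\|\,Q_M).$$
It is the amount by which $D(P\|Q_M)$ exceeds its minimum over $M$, when that minimum is finite.

Fix $q>2$ and $K\ge2+\sqrt q$. Let $\mathcal P_q$ consist of those $P$ with $E|x_j|^q\le K^q$ for all $j$. It contains the Gaussian laws with unit variances. Constants $c,C>0$ depend only on $q$ and $K$ unless stated otherwise, and may change between appearances.

## 3 Risk Analysis

We begin with Bhattacharyya loss. For the plain estimator the hoped-for bound is false.

**Theorem 3.1.** *Suppose $10\sqrt n\le B\le n$ and $p\ge6B^q$. There is $P\in\mathcal P_q$ with $\Sigma=I$ and $R_\rho(P)\le B^2+\rho p$ for which the plain estimator satisfies*
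$$\mathbb E\inf_{0<\rho\le B/(250n)}d(P,Q_{\hat M_\rho})\ge\frac p8 .$$

For instance, let $p=n^\gamma$ with $\gamma>q/2$, and take $B=n^\beta$ with $1/2<\beta<\min(1,\gamma/q)$. When $\rho$ is any fixed multiple of $\sqrt{L/n}$, the risk is eventually at least $p/8$, while the resolvability is $o(p)$. The covering condition $(*)$ of [10] implies the resolvability bound, so that condition fails here too.

Standardizing the penalty removes the obstacle.

**Theorem 3.2.** *There is an absolute constant $C$ with the following property. Let $2\le n\le p$, $0<\epsilon\le1$ and $C\epsilon^{-1}\sqrt{L/n}\le\rho\le1$. For every $P$ as in Section 2, with no condition on higher moments, the standardized estimator satisfies*
$$\mathbb E\,d(P,Q_{\hat M})\le(1+\epsilon)R_\rho(P)+11 .$$

Here $d$ cannot be replaced by $D$. To see this, let $x=\sqrt v\,g$ with $g\sim N(0,I)$. The independent scalar $v$ equals $\rho$ with probability $1-1/(2n)$, and otherwise takes the value that makes $Ev=1$. Convexity of $D$ gives $R_\rho(P)\le\frac p2\log(1/\rho)+\rho p$.

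With probability at least $1/2$, every observation has $v=\rho$. Given that event, (2.1) shows that $\operatorname{tr}\hat W$ has mean at most $5p\rho/2$. Since $\operatorname{tr}\hat M\ge p^2/\operatorname{tr}\hat W$ and $\mathcal E(\hat M)\ge\frac14\operatorname{tr}\hat M-\frac p2$, we get $\mathbb E\,\mathcal E(\hat M)\ge p/(20\rho)-p/4$.

So Kullback-Leibler loss requires moments, and we now find the exact dependence. Assume
$$2\le n\le p\le e^{c_0n}, \tag{3.1}$$
where $c_0>0$ is small enough in terms of $q$ and $K$. This forces $n$ and $n/L$ to be large. Let $\ell=L/\log(n/L)$, so that $1\le\ell\le L$. Define
$$\delta_{\rm plain}=\min\left\{1,\Big(\frac{p^{1/q}}n\Big)^{1-2/q}\right\},\qquad 
\delta_{\rm stand}=\min\left\{\delta_{\rm plain},\Big(\frac\ell n\Big)^{\frac{q-2}{2q-2}}\right\}.$$
Let $\delta^*$ be the quantity belonging to the estimator at hand, and put
$$\rho^*=\sqrt{L/n}+\delta^* .$$

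**Theorem 3.3.** *Under (3.1), for either estimator, every $P\in\mathcal P_q$ and every $\rho\ge C\rho^*$,*
$$\mathbb E\,\mathcal E(\hat M_\rho)\le\inf_M\{\mathcal E(M)+\rho\|M\|_1\}+1 .$$

**Theorem 3.4.** *Assume (3.1) and consider either estimator.*

*(a) For every data-dependent multiplier $\hat\rho>0$ there is $P\in\mathcal P_q$ with*
$$\mathbb E\,\mathcal E(\hat M_{\hat\rho})\ge c\rho^*\|\Sigma^{-1}\|_1 .$$

*(b) If $\delta^*\ge C\sqrt{L/n}$, there is $P\in\mathcal P_q$, with $\Sigma$ block diagonal in blocks of size at most two, such that with probability at least $0.9$,*
$$\inf_{\rho>0}\mathcal E(\hat M_\rho)\ge c\rho^*\|\Sigma^{-1}\|_1 .$$

*(c) If in addition $p\ge200\,n^{q(q-2)/(2q-2)}$, then for any $V\in[p,p/\delta^*]$ the distribution in (b) can be chosen with $cV\le\|\Sigma^{-1}\|_1\le CV$.*

Since $\|\Sigma^{-1}\|_1\ge p$, the two theorems give
$$\inf_{\hat\rho}\ \sup_{P\in\mathcal P_q}\ \frac{\mathbb E\,\mathcal E(\hat M_{\hat\rho})}{\|\Sigma^{-1}\|_1}\asymp\rho^*,$$
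with no gap in the logarithms. They also show that $\rho^*$ is the smallest order of multiplier for which the inequality of Theorem 3.3 holds throughout $\mathcal P_q$.

For $p=n^\gamma$ with $\gamma\ge1$ fixed, $\ell$ is bounded, and the result reads as follows.

- Either estimator has the Gaussian rate $\sqrt{L/n}$ exactly when $q\ge\gamma+2+\sqrt{\gamma^2+4}$. For $p=n$ this is $3+\sqrt5$ moments, against more than eight in the condition of [4].
- The rate of the plain estimator tends to zero exactly when $q>\gamma$.
- The rate of the standardized estimator tends to zero for every $q>2$. It equals $n^{-(q-2)/(2q-2)}$ once $\gamma\ge q(q-2)/(2q-2)$.

For $q\ge4$ the term $\delta^*$ is a cost of the criterion and can be avoided. Truncate the data at $(n/L)^{1/4}$. Bernstein's inequality then makes every sample covariance accurate to order $\sqrt{L/n}$, and Lemma 4.1 below gives the Gaussian rate, as one expects from [2].

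## 4 Proofs

Both upper bounds rest on a one-sided comparison.

**Lemma 4.1.** *Let $\Gamma\succeq0$, possibly random. Let $\mathcal G$ be an event on which some symmetric $Z\preceq S$ satisfies $|\Gamma_{ij}-Z_{ij}|\le\rho s_is_j$ for all $i,j$. Then for every $M\succ0$,*
$$F_\Gamma(\hat M)\le F_S(M)+\rho\|M\|_{1,s}+\frac{2p}\rho\max_j\Gamma_{jj}\,1_{\mathcal G^c}.$$
*For fixed $M$, the first two terms have expectation at most $F_\Sigma(M)+\frac32\rho\|M\|_1$.*

*Proof.* We have $F_\Gamma(\hat M)=F_S(\hat M)+\operatorname{tr}[\hat M(\Gamma-S)]$. On $\mathcal G$, the trace is at most $\operatorname{tr}[\hat M(\Gamma-Z)]\le\rho\|\hat M\|_{1,s}$. Off $\mathcal G$, it is at most $\operatorname{tr}[\hat M\Gamma]\le(2p/\rho)\max_j\Gamma_{jj}$, by (2.2) and $s_is_j\ge1/2$. Now use the minimizing property of $\hat M$. The last claim follows from $\mathbb Es_j^2\le3/2$. ∎

### 4.1 Proof of Theorem 3.1

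Let $h=\lfloor p/2\rfloor$ and $r=p-h$, so that $h\ge2B^q$ and $r\ge2n$. Take $x_1,\dots,x_r$ standard normal, and for $b>r$ set
$$x_b=\sigma g_b+B\zeta\,1\{J=b\},\qquad\sigma^2=1-B^2/h .$$
Here the $g_b$ are standard normal, $\zeta$ is a random sign, and $J$ is uniform on the last $h$ indices. All of these are independent.

Then $\Sigma=I$, and every coordinate has $L^q$ norm at most $\sqrt q+1$. By convexity,
$$D(P\|Q_I)\le\tfrac12\left[B^2+h(\sigma^2-1-\log\sigma^2)\right]=-\tfrac h2\log(1-B^2/h)\le B^2 .$$
This gives the bound on $R_\rho(P)$.

Within the sample, the spikes nearly reproduce each of the first $r$ variables. For $j\le r$ define
$$v_j=e_j-B^{-1}\sum_t\zeta_tX_{tj}\,e_{J_t}.$$
For each observation $u$,
$$v_j^TX_u=-\sum_tX_{tj}\zeta_t\left[\zeta_u1\{t\ne u,\ J_t=J_u\}+\sigma g_{uJ_t}/B\right].$$
The $X_{tj}$ are independent of each other and of the remaining factors. Hence $\mathbb E\,v_j^TSv_j\le n/h+n/B^2\le1/50$.

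Let $G=\sum_jv_jv_j^T$. Since $\mathbb E|\sum_{j\le r}X_{tj}X_{uj}|\le\sqrt r$ for $t\ne u$,
$$\mathbb E\|G\|_1\le r+\frac{2rn}B+\frac{nr+n^2\sqrt r}{B^2}\le\frac{5rn}B .$$
By (2.1), for all $\rho\le B/(250n)$,
$$\sum_jv_j^T\hat Wv_j\le U:=\operatorname{tr}[GS]+\frac B{250n}\|G\|_1,\qquad\text{and}\qquad\mathbb EU\le\frac r{25}.$$

Choose a subspace $N\subset\mathbb R^r$ of dimension $r-n$ orthogonal to the $n$ vectors $(X_{t1},\dots,X_{tr})$. For $\alpha\in N$ we have $\sum_j\alpha_jv_j=\alpha$. So the eigenvalues $w_i$ of the compression of $\hat W$ to $N$ sum to at most $U$.

The projection of $P$ on $N$ is standard normal, and projecting cannot increase $d$. Therefore
$$d(P,Q_{\hat M})\ge\sum_i\log\frac{1+w_i}{2\sqrt{w_i}}\ge\frac{r-n}2\log\frac{r-n}{4U}.$$
By Jensen's inequality, the right side has expectation at least $\frac r4\log\frac{25}8\ge\frac p8$. ∎

### 4.2 Proof of Theorem 3.2

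The idea is to cut $P$ into light-tailed pieces. Bhattacharyya loss charges only twice the entropy of the cut.

We may assume $R_\rho(P)<\infty$, and we take $C\ge1$ so that $L\le n$. The infimum defining $R_\rho(P)$ is attained at the minimizer $M$ of $F_\Sigma(M)+2\rho\|M\|_1$. By the analogue of (2.1), $M^{-1}$ has diagonal entries $1+2\rho\le3$. Write $D=D(P\|Q_M)$.

Lemma 6.1, with $\kappa=\epsilon/4$, gives a partition with entropy at most $\epsilon D/2+5$. Let $A_t$ be the cell containing $X_t$, let $m_t$ be its center, and put $u_t=X_t-m_t$. Define
$$\Gamma=\mathbb E[S\mid A_1,\dots,A_n]=\frac1n\sum_tE_P[xx^T\mid A_t].$$

Given the cells, the $m_t$ are fixed and the $u_t$ are independent, with coordinates of sub-Gaussian norm at most $C\epsilon^{-1/2}$. Expand each product $X_{ti}X_{tj}$. Apply Hoeffding's inequality to the terms linear in $u_t$ and Bernstein's inequality to the quadratic terms [15, Theorems 2.6.3 and 2.8.1]. With conditional probability at least $1-p^{-3}$, for all $i,j$,
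$$|S_{ij}-\Gamma_{ij}|\le C\sqrt{\frac Ln}\left(\frac1\epsilon+\frac{\|m_{\cdot i}\|_n+\|m_{\cdot j}\|_n}{\sqrt\epsilon}\right),\qquad\|u_{\cdot j}\|_n\le\frac C{\sqrt\epsilon}.$$
Here $\|\cdot\|_n$ is the root mean square over $t$, and the constants are absolute.

Since $\|m_{\cdot j}\|_n\le s_j+\|u_{\cdot j}\|_n$ and $s_j^2\ge1/2$, it follows that $|S_{ij}-\Gamma_{ij}|\le\rho s_is_j$. So Lemma 4.1 applies with $Z=S$. We have $\mathbb E\Gamma=\Sigma$, hence $\mathbb E\max_j\Gamma_{jj}\le p$, and also $\rho\ge1/p$. This gives
$$\mathbb E\left[F_\Gamma(\hat M)-F_\Gamma(M)\right]\le\tfrac32\rho\|M\|_1+2. \tag{4.1}$$

Let $f$ and $\varphi_M$ be the densities of $P$ and $Q_M$. Restrict the integral defining $d$ to one cell $A$ and apply Jensen's inequality:
$$d(P,Q_{\hat M})\le2\log\frac1{P(A)}+E_P\left[\log\frac f{\varphi_{\hat M}}\,\Big|\,A\right].$$
This holds for every cell, so we may average it over $A_1,\dots,A_n$:
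$$d(P,Q_{\hat M})\le\frac1n\sum_t\left\{2\log\frac1{P(A_t)}+E_P\left[\log\frac f{\varphi_M}\,\Big|\,A_t\right]\right\}+\frac{F_\Gamma(\hat M)-F_\Gamma(M)}2 .$$
By (4.1), the expectation is at most $(\epsilon D+10)+D+\frac34\rho\|M\|_1+1$. ∎

### 4.3 Proof of Theorem 3.3

One set of parameters serves both this proof and the next. Given $k\ge1$ and $\mu\ge1$, define
$$\theta=k\mu/n,\qquad a=\theta^{-1/q},\qquad B=\mu a,\qquad\delta=\theta^{1-2/q}. \tag{4.2}$$
Then
$$\delta=a^2\theta=a^{2-q},\qquad aB=n\delta/k,\qquad B^2k/n=\mu\delta .$$
The product $\mu\delta$ increases with $\mu$, and it equals one at $\mu_k=(n/k)^{(q-2)/(2q-2)}$.

We need a truncation inequality of Fuk–Nagaev type [7].

**Lemma 4.2.** *Suppose $k\log\mu\ge cL$. Let $\bar U$ be the mean of $n$ independent copies of a variable $U$ with $|U|\le aB$ and $E|U|^{q/2}\le K^q$. With probability at least $1-2p^{-5}$,*
$$|\bar U-EU|\le C\left(\sqrt{L/n}+\delta\right).$$

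*Proof.* Let $\alpha=q/2$. For real $u$,
$$e^u-1-u\le u^21\{\alpha\ge2\}+|u|^\alpha e^{|u|}.$$
For any fixed $\lambda>0$, Chernoff's bound therefore gives, with the stated probability,
$$|\bar U-EU|\le\frac{5L}{n\lambda}+K^4\lambda+K^q\lambda^{\alpha-1}e^{\lambda aB}.$$
Take $\lambda=L/[C_1n(\sqrt{L/n}+\delta)]$ with $C_1\ge1$. The first two terms have the required order, and $\lambda aB\le L/(C_1k)$. Using $u^{\alpha-1}\le Ce^u$ and $(aB)^{1-\alpha}=\delta\mu^{1-\alpha}$, the third term is at most
$$C\delta\,\mu^{1-\alpha}e^{2L/(C_1k)}.$$
For large $C_1$ the hypothesis makes this at most $C\delta$. ∎

Apply Lemma 4.1 with $\Gamma=\Sigma$. Since $\rho\ge1/p$, it suffices to produce $Z$ with probability at least $1-p^{-2}$. There are three constructions, one for each term in the minimum defining $\delta^*$.

*First construction.* If $\rho\ge2$, take $Z=0$.

*Second construction.* Take $(k,\mu)=(1,p^{1/q})$. Let $w$ have coordinates $w_j=x_j1\{|x_j|>a\}$, and let $Z$ be the sample average of
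$$U=(xx^T-ww^T)\,1\{\|x\|_\infty\le B\}.$$
Since $U\preceq xx^T$, we have $Z\preceq S$.

An entry $U_{ij}$ is nonzero only if one of $|x_i|,|x_j|$ is at most $a$ and both are at most $B$. So $|U_{ij}|\le aB$. It equals $x_ix_j$ outside an event of probability at most $K^q(a^{-q}+pB^{-q})=2K^q\theta$, and is zero otherwise. By Hölder's inequality,
$$|EU_{ij}-\Sigma_{ij}|\le K^2(2K^q\theta)^{1-2/q}\le C\delta .$$
Lemma 4.2 and a union bound finish this case, for either choice of weights.

*Third construction, for standardized weights.* Take $(k,\mu)=(\ell,\mu_\ell)$. Then $B^2=n/\ell$ and $\delta=1/\mu=a/B$. Also $\ell\log(n/\ell)\ge L$, so Lemma 4.2 applies. Let $Z\preceq S$ be the sample average of $xx^T-ww^T$, and split each entry according to whether $\max(|x_i|,|x_j|)\le B$.

The part with maximum at most $B$ is bounded by $aB$. It equals $x_ix_j$ unless that maximum exceeds $a$. It is therefore handled as in the second construction.

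For the other part, let $N_j$ count the observations with $|X_{tj}|>B$. By Cauchy–Schwarz, the sample average of this part is at most
$$a\left(s_i\sqrt{N_i/n}+s_j\sqrt{N_j/n}\right)$$
in absolute value. For large $C_2$, the binomial Chernoff bound gives
$$\mathbb P(N_j\ge C_2\ell)\le\left(\frac{eK^q}{C_2}\Big(\frac\ell n\Big)^{q/2-1}\right)^{C_2\ell}\le p^{-4}.$$
Outside these events, the contribution is at most $\sqrt{C_2}\,\delta(s_i+s_j)\le C\delta s_is_j$. The total failure probability is at most $3p^{-3}\le p^{-2}$. ∎

### 4.4 Proof of Theorem 3.4

The example has two features. In some directions all the variance comes from a rare event, and spikes in unrelated variables explain it away when $\rho$ is small. Other directions have small variance, which the penalty inflates when $\rho$ is large.

**Proposition 4.3.** *Let $\eta=10^{-3}$, let $k\ge1$ be an integer, and let $\mu\ge1/\eta$. In the notation (4.2), suppose*
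$$(200\mu^q)^k\le p,\qquad20\eta^{-1}\sqrt{L/n}\le\delta\le1/4 .$$
*For the standardized estimator suppose also that $\mu\delta\le1$. Put $\tau=\eta\min(1,\mu\delta)$. For each integer $1\le r\le p/8$ there is $P\in\mathcal P_q$, with covariance blocks of size at most two, such that*
$$r/\delta\le\|\Sigma^{-1}\|_1\le C(r/\delta+p/\tau)\qquad\text{and}\qquad\mathbb P\left\{\inf_{\rho>0}\mathcal E(\hat M_\rho)\ge r/25\right\}\ge0.9 .$$

*Proof.* **Construction.** Take independent variables $\omega\sim\mathrm{Bernoulli}(\theta)$, $\chi_j\sim\mathrm{Bernoulli}(\mu^{-q})$, and random signs $\xi_j,\zeta_j,\zeta'_j$. Note that $\theta\le\delta\le1/4$. Form pairs of coordinates
$$x_{j\pm}=\sqrt{1-\sigma_j^2}\;\xi_j\pm Y_j,\qquad\sigma_j^2=EY_j^2,$$
of three types.

| Type | Number of pairs | $Y_j$ | $\sigma_j^2$ |
|---|---|---|---|
| target | $r$ | $a\omega\zeta_j$ | $\delta$ |
| spike | $\lfloor p/4\rfloor$ | $B\omega\chi_j\zeta_j+\sqrt\tau\,\zeta_j'$ | $\delta\mu^{2-q}+\tau$ |
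| probe | $r$ | $\sqrt{\eta\delta/8}\;\zeta_j$ | $\eta\delta/8$ |

Multiply both coordinates of each probe pair by $(1-\omega)/\sqrt{1-\theta}$, which preserves their covariance. Fill any remaining coordinates with independent signs.

Every coordinate has variance one and $L^q$ norm at most $3$. Given $\omega$, distinct blocks are independent and centered, so $\Sigma$ is block diagonal. Pair $j$ has correlation $1-2\sigma_j^2\ge0$ and contributes $1/\sigma_j^2$ to $\|\Sigma^{-1}\|_1$. This proves the norm bounds.

Put $y_j=(e_{j+}-e_{j-})/2$. Then $\|y_j\|_1=1$ and $y_j^T\Sigma y_j=\sigma_j^2$.

**Multipliers $\rho\le\eta\delta$.** Let $T=\{t:\omega_t=1\}$. By Chebyshev's inequality, $|T|\le2k\mu$ except with probability $\eta$. Condition on such a set $T$. Divide it into at most $2\mu$ groups of size $k$, with fewer than $k$ observations left over.

Say that spike pair $b$ *matches* target $j$ on group $I$ if
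$$\chi_{tb}=1\{t\in I\}\ \text{ for all }t\in T,\qquad\zeta_{tb}=\zeta_{tj}\ \text{ for all }t\in I .$$
Given the target signs, these events are independent over $b$. Each has probability at least
$$(\mu^{-q}/2)^k(1-\mu^{-q})^{2k\mu}\ge(4\mu^q)^{-k}.$$
There are at least $p/5$ spike pairs. So the probability of no match for $(j,I)$ is at most $\exp(-50^k/5)<\eta$.

Let $b(j,I)$ be the first match, when there is one. For fixed $j$, different groups have different matches. Summing over matched groups, define
$$v_j=y_j-\mu^{-1}\sum_Iy_{b(j,I)}.$$
Because $B=\mu a$, the spikes cancel $Y_{tj}$ exactly on every matched group. Only the unmatched observations and the signs $\zeta'$ remain, so
$$\mathbb E[v_j^TSv_j\mid T]\le\frac{a^2}n(k+2\eta k\mu)+\frac{2\tau}\mu\le5\eta\delta .$$
By Markov's inequality, $\sum_jv_j^TSv_j\le r\delta/8$ except with probability $40\eta$.

Every coordinate used by $v_j$ has weight at most $3$. For standardized weights, this is because $\sqrt{S_{ii}}\le1+\sqrt{2\delta}$ on a target, while on a matching spike pair
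$$\sqrt{S_{ii}}\le1+\sqrt\tau+B\sqrt{k/n}=1+\sqrt\tau+\sqrt{\mu\delta}\le3 .$$
Also $\|v_j\|_1\le3$. Hence (2.1) gives, for all $\rho\le\eta\delta$,
$$\sum_jv_j^T\hat Wv_j\le r\delta/8+81r\rho\le r\delta/4 .$$

Let $G$ have columns $v_j$. At least $r/2$ eigenvalues of $G^T\hat WG$ are then at most $\delta/2$. On the other hand $G^T\Sigma G\succeq\delta I$, because the pairs are uncorrelated and target $j$ appears only in $v_j$. By the Courant–Fischer theorem, at least $r/2$ eigenvalues of $\Sigma^{-1}\hat W$ are at most $1/2$.

**Multipliers $\rho>\eta\delta$.** Let $i$ be a probe coordinate and $i'$ any coordinate outside its pair. The product $x_ix_{i'}$ has mean zero. It vanishes when $\omega=1$ and has absolute value at most $4$ otherwise. By Hoeffding's inequality, except with probability $2/p$, all such entries satisfy
$$|S_{ii'}|\le10\sqrt{L/n}\le\eta\delta/2\le\rho s_is_{i'} .$$
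Solving separately on each probe pair and on the remaining coordinates therefore produces a solution of (2.1). By uniqueness it is $\hat M$. This is the screening argument of [11].

Within a probe pair, $S_{+-}\ge0$ for every sample. It follows that $\hat W_{+-}\le S_{+-}$. Otherwise $\hat W_{+-}>0$, so $\hat M_{+-}<0$, and this contradicts (2.1). The diagonal entries of $\hat W-S$ are at least $\rho/2$. Thus
$$y_j^T\hat Wy_j\ge\rho/4\ge2\,y_j^T\Sigma y_j .$$
Each probe block therefore contributes an eigenvalue of $\Sigma^{-1}\hat W$ that is at least $2$.

**Conclusion.** With probability at least $1-41\eta-2/p\ge0.9$, for every $\rho$ at least $r/2$ eigenvalues $w$ of $\Sigma^{-1}\hat W$ lie outside $(1/2,2)$. The loss $\mathcal E(\hat M)$ is the sum over all eigenvalues of the nonnegative terms $\frac12(1/w-1+\log w)$. Outside $(1/2,2)$, each term exceeds $0.09$. ∎

It remains to choose $k$ and $\mu$.

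- For the plain estimator, take $k=1$ and $\mu=\min\{(p/200)^{1/q},\,4^{-q/(q-2)}n\}$.
- For the standardized estimator with $p<200\mu_1^q$, take $k=1$ and $\mu=(p/200)^{1/q}$. Then $\mu\delta\le1$.
- For the standardized estimator with $p\ge200\mu_1^q$, take $k=\max(1,\lfloor\ell/(3q)\rfloor)$ and $\mu=\mu_k$. Then $\mu\delta=1$ and $\ell/(6q)\le k\le\ell$.

The condition $(200\mu^q)^k\le p$ is immediate when $k=1$. When $k\ge2$, we have $n/k\le6q(n/L)\log(n/L)$. Since $n/L$ is large,
$$k\log(200\mu_k^q)\le3qk\log(n/L)\le L .$$

In every case (3.1) gives $\mu\ge1/\eta$, and we have $\delta\le1/4$ and $c\delta^*\le\delta\le\delta^*$. For the last inequality, note that $k\mu\le\mu^k\le p^{1/q}$, and that $\delta\le1/\mu_k\le1/\mu_\ell$ in the standardized cases. So Proposition 4.3 applies whenever $\delta^*\ge C\sqrt{L/n}$, and then $\delta\asymp\rho^*$.

Since $\tau\ge\eta\delta$, the choice $r=\lfloor p/8\rfloor$ proves (b). Under the hypothesis of (c) we have $\mu\delta\ge1$, so $\tau=\eta$. The choice $r=\min(\lceil V\delta\rceil,\lfloor p/8\rfloor)$ then proves (c). Part (a) follows from (b) when $\delta^*\ge C\sqrt{L/n}$, and from Lemma 6.2 otherwise. ∎

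## 5 Summary

The assumption-free risk bound for bounded dictionaries does not carry over to the plain graphical criterion, even with any fixed number of bounded moments. For centered variables with unit variances, standardizing the penalty restores the bound in Bhattacharyya loss, up to a factor $1+\epsilon$ and an additive constant. In excess Kullback-Leibler loss, both criteria pay for heavy tails, and Theorems 3.3 and 3.4 give the exact order of that cost under (3.1).

We have not determined whether the factor $1+\epsilon$ in Theorem 3.2 can be replaced by one. Nor have we found the smallest valid multiplier for the plain estimator in Bhattacharyya loss.

## 6 Appendix

The first lemma is related to the low-entropy decompositions of Austin [1] and Eldan [6]. Its peeling argument is modeled on the density-restoring partition of [8], with half-spaces in place of fixed coordinates.

**Lemma 6.1.** *Let $Q=N(0,W)$ with $W\succ0$. Suppose $D=D(P\|Q)<\infty$ and $E_P\|x\|^2=p$, and let $0<\kappa\le1/2$. Up to a $P$-null set, there is a countable partition into cells $A$ of positive probability, with centers $m_A$, such that*
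$$\sum_AP(A)\log\frac1{P(A)}\le2\kappa D+5$$
*and, for all $A$, $j$ and $u>0$,*
$$P\left(|x_j-m_{A,j}|\ge u\mid A\right)\le2\exp\left(-\frac{\kappa u^2}{2W_{jj}}\right).$$

*Proof.* Work with $z=W^{-1/2}x$, and suppose first that $\|z\|\le b$ almost surely. For $\nu\in\mathbb R^p$ let
$$H_\nu=\{z:\langle\nu,z\rangle\ge\|\nu\|^2\},$$
so that $Q(H_\nu)\le e^{-\|\nu\|^2/2}$.

Start from $\Omega_1=\mathbb R^p$. While $P(\Omega_i)>0$, choose $\nu_i$ to maximize
$$P(\Omega_i\cap H_\nu)\,e^{\kappa\|\nu\|^2/2}.$$
A maximizer exists because this function is upper semicontinuous and vanishes for $\|\nu\|>b$. Put $A_i=\Omega_i\cap H_{\nu_i}$ and $\Omega_{i+1}=\Omega_i\setminus A_i$. Comparison with $\nu=0$ gives
$$\log\frac1{P(A_i)}\le\frac\kappa2\|\nu_i\|^2+\log\frac1{P(\Omega_i)}. \tag{6.1}$$
Each step removes at least the fraction $e^{-\kappa b^2/2}$ of the remaining mass, so the cells exhaust $P$. Moreover,
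$$\sum_iP(A_i)\log\frac1{P(\Omega_i)}\le\int_0^1\log\frac1u\,du=1,$$
so the entropy $\mathrm{Ent}$ of the partition is finite. By data processing,
$$D\ge\sum_iP(A_i)\log\frac{P(A_i)}{Q(A_i)}\ge\frac12\sum_iP(A_i)\|\nu_i\|^2-\mathrm{Ent}.$$
Averaging (6.1) now yields $\mathrm{Ent}\le(\kappa D+1)/(1-\kappa)$.

For the tails, fix a unit vector $w$ and consider the closed convex set
$$J=H_{\nu_i}\cap\{z:\langle w,z-\nu_i\rangle\ge u\}.$$
Every $z\in J$ satisfies
$$\|z\|^2=\|\nu_i\|^2+2\langle\nu_i,z-\nu_i\rangle+\|z-\nu_i\|^2\ge\|\nu_i\|^2+u^2 .$$
If $J$ is nonempty, it lies in $H_{\nu'}$, where $\nu'$ is its point of least norm. Maximality of $\nu_i$ then gives $P(\Omega_i\cap J)\le P(A_i)e^{-\kappa u^2/2}$. Take $m_{A_i}=W^{1/2}\nu_i$ and $w=\pm W^{1/2}e_j/\sqrt{W_{jj}}$ to obtain the tail bound.

For general $P$, first condition on $N=\lfloor\|x\|^2/p\rfloor$. Its entropy $H_0$ is at most $E(N+1)\log2\le2\log2$. The conditional laws have bounded support, and their average divergence from $Q$ is $D+H_0$. Partitioning each of them gives total entropy at most
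$$H_0+\frac{\kappa(D+H_0)+1}{1-\kappa}=\frac{\kappa D+H_0+1}{1-\kappa}\le2\kappa D+5 .\qquad∎$$

The last lemma supplies the familiar Gaussian term. It is a standard application of Fano's inequality, included for completeness.

**Lemma 6.2.** *Under (3.1), for every positive definite estimator $\hat M$ there is a centered Gaussian $P$ with unit variances such that $\|\Sigma^{-1}\|_1\le8p$ and $\mathbb E\,\mathcal E(\hat M)\ge cp\sqrt{L/n}$.*

*Proof.* Put $\beta=\frac14\sqrt{L/n}$, $m=\lfloor1/\beta\rfloor$ and $h=\lfloor p/2\rfloor$. Let $x_1,\dots,x_h$ be independent standard normal. Among their indices fix $m$ disjoint groups, each of size $\lfloor h/m\rfloor\ge\sqrt p$.

For each $j>h$, draw one index from each group, uniformly and independently. These indices are the parameter. Let $x_j$ be $\beta$ times the sum of the selected variables, plus independent normal noise of variance $\sigma^2=1-m\beta^2\ge1/2$. Then
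$$\|\Sigma^{-1}\|_1\le h+(p-h)(1+m\beta)^2/\sigma^2\le8p .$$

Let $f_j$ and $\hat f_j$ be the conditional means of $x_j$ given $x_1,\dots,x_{j-1}$, under $P$ and $Q_{\hat M}$ respectively. Apply the chain rule for $D$ and minimize over the fitted conditional variances:
$$\mathcal E(\hat M)\ge\frac12\sum_{j>h}\log\left(1+E_P(\hat f_j-f_j)^2\right).$$

In each group, guess the index selected for $j$ by maximizing $E_P[\hat f_jx_i]$ over $i$. This guess depends only on the data and on the parameters of the other coordinates. Changing one selected index moves the law of the sample by Kullback-Leibler divergence $n\beta^2/\sigma^2\le L/8$. By Fano's inequality, applied conditionally on all other indices, each guess is wrong with probability at least $1/2$.

By Bessel's inequality, $N_j$ wrong guesses force $E_P(\hat f_j-f_j)^2\ge N_j\beta^2/2$. Since $N_j\beta^2/2\le1$, the Bayes risk is at least
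$$\sum_{j>h}\frac{\beta^2\,\mathbb EN_j}8\ge\frac{p\beta}{64}.\qquad∎$$
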